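# The sampling radius of the bundle-gradient sampling method: exact complexity and a sharp threshold for finite convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bundle-Gradient Sampling (B-GS) method of Maleknia and Shamsi uses a power $\varepsilon^\alpha$ of its sampling radius as proximal parameter, and a test on null steps decides when the radius is reduced. We ask how small this test can make the radius, and at what cost. There are two answers. (i) The worst-case number of gradient evaluations needed to minimize a Lipschitz convex function to accuracy $\delta$ is of exact order $\delta^{-4}$. This is larger than the classical bound $\delta^{-3}$ for proximal bundle methods. With the recommended parameters, the order $\delta^{-4}$ already occurs for piecewise linear functions of 50 variables. (ii) With at least $n$ sample points in $\mathbb R^n$, $n\ge3$, the method almost surely reaches an exact minimizer of every piecewise linear convex function that is bounded below if and only if $\alpha>1/2$. For $\alpha\le1/2$, which includes the recommended value, no sample size guarantees this.

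## 1 Introduction

We study the problem
$$\min f(x)\quad\text{s.t.}\quad x\in\mathbb R^n,\tag{1}$$
in which $f$ is convex and Lipschitz and is accessed through values and subgradients. The subgradient method solves (1) to accuracy $\delta$ with $O(\delta^{-2})$ evaluations, and this order is optimal in high dimension [15].

Proximal bundle methods replace $f$ by a polyhedral model, whose size can be controlled by Kiwiel's aggregation [7]. They need $O(\delta^{-3})$ evaluations when the proximal parameter stays between positive constants [9]. The optimal order is recovered by tuning that parameter [3] or by changing the descent test [11]. Faster rates hold under growth or smoothness assumptions [3, 4, 12, 13]. For piecewise linear functions, finite convergence is known under a Haar condition with subgradient selection [8], and for methods that restrict their serious steps [16]. The exact proximal point method is also finite on such functions [5].

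Gradient Sampling methods [1, 10] work instead with gradients at random points near the iterate. The B-GS method of Maleknia and Shamsi [14] joins the two approaches. Each iteration builds a new model from $m$ points sampled in a ball of radius $\varepsilon$, and uses $\varepsilon^\alpha$ as proximal parameter. A test adapted from Schramm and Zowe [17] decides whether a poor model is enriched or the radius is reduced. Convergence is proved in [14] for all $m$ and $\alpha$, without a rate. The experiments there suggest that the test finds a suitable radius by itself, and that piecewise linear problems are solved exactly.

In this paper, we determine how far the test can reduce the radius. A reduction is possible only when the aggregate subgradient is $O(\varepsilon^\alpha)$ and its linearization error is $O(\varepsilon^{2\alpha})$. These estimates lead to two sharp results.

The first is that B-GS needs $\Theta(\delta^{-4})$ gradient evaluations in the worst case (Theorems 1 and 2). If the gradient selection rule is active, the lower bound holds with a dimension and a number of affine pieces that do not depend on $\delta$. It therefore cannot follow from oracle lower bounds, which are logarithmic in fixed dimension. We know of no earlier complexity bound for B-GS. The bounds quoted above do not cover its parameter rule.

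The second is that the exponent $\alpha$ decides finite convergence. For $\alpha>1/2$ and $m\ge n$, sampling replaces both the Haar condition and the modified selection rule required in [14, Remark 1] (Theorem 3). For $\alpha\le1/2$, the sampling ball can shrink so fast that it never meets a kink (Theorem 4).

Our upper bound uses the counting scheme of [9, 3]. The slow inner loops in the lower bound come from the zigzagging of Frank–Wolfe steps, first quantified by Canon and Cullum [2].

Section 2 fixes notation. Section 3 describes the method and proves the basic estimates. Sections 4 and 5 treat complexity and finite convergence, and Section 6 contains closing remarks.

## 2 Preliminaries

Norms are Euclidean, and $B(x,\varepsilon)$ is a closed ball. We write $f^*$ for the minimum value of $f$ and $X^*$ for the set of minimizers. A *cut at $y$* is an affine function $f(y)+\langle g,\cdot-y\rangle$ with $g\in\partial f(y)$. Computing one counts as one gradient evaluation. The *error* of an affine minorant $\varphi$ of $f$ at $x$ is $f(x)-\varphi(x)\ge0$.

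A convex function is *piecewise linear* if it is the maximum of finitely many affine functions, called *pieces*. We discard redundant pieces, so the *cell* on which a piece equals $f$ has nonempty interior. For such a function, the cut at $y$ is understood to be a piece that is active at $y$. Ties may be broken in any way.

If a piecewise linear $f$ is bounded below, then $X^*\ne\emptyset$, and Hoffman's bound [6] gives $\kappa>0$ with
$$f(x)-f^*\ge\kappa\operatorname{dist}(x,X^*)\qquad\text{for all }x.\tag{2}$$

## 3 The B-GS method and its sampling radius

### 3.1 The algorithm

The parameters are $\varepsilon_0,\alpha>0$, $\beta,\gamma,\mu\in(0,1)$, $\theta\in[0,1]$ and $m\in\mathbb N$. The values recommended in [14] include $\alpha=1/2$, $\theta=0.9$ and $m\le2n$.

We set the stopping tolerance to zero, as in the analysis of [14]. We omit the perturbation of nondifferentiable trial points, as in its implementation. Iteration $k$ starts from $x_k$ and $\varepsilon_k$, and uses $t_k:=\varepsilon_k^\alpha$.

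1. Sample $m$ points independently and uniformly from $B(x_k,\varepsilon_k)$. Let $J_0$ be the list of the cuts at these points and at $x_k$. The last one is the *center cut*. Set $i=0$.

2. Consider the convex combinations of the cuts in $J_i$ and, if $i\ge1$, the previous aggregate. Choose one whose gradient $g$ and error $e$ at $x_k$ minimize $\frac12\|g\|^2+e/t_k$. This is the new *aggregate*. Denote its gradient and error by $g_i,e_i$, and set
$$y_i=x_k-t_kg_i,\qquad z_i=-t_k\|g_i\|^2-e_i,$$
$$v_i=\tfrac12\|g_i\|^2+e_i,\qquad w_i=\tfrac12\|g_i\|^2+e_i/t_k.$$

3. If $v_i=0$, stop. If $f(y_i)-f(x_k)\le\beta z_i$, end the iteration with a *serious step*: $x_{k+1}=y_i$ and $\varepsilon_{k+1}=\varepsilon_k$.

4. Compute a cut at $y_i$, and let $e^+$ be its error at $x_k$. If
$$e^+>\gamma e_i\quad\text{and}\quad|f(y_i)-f(x_k)|>v_i,\tag{3}$$
end the iteration with a *reduction*: $x_{k+1}=x_k$ and $\varepsilon_{k+1}=\mu\varepsilon_k$.

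5. Order $J_i$ by decreasing weight in Step 2. Keep the longest initial segment that carries at most a fraction $\theta$ of the total weight of $J_i$. Add the center cut and the new cut to obtain $J_{i+1}$. Increase $i$ and return to Step 2.

The *model* is the maximum of the affine functions available in Step 2. By duality, the trial point $y_i$ is the unique point $y$ at which $(x_k-y)/t_k$ is a subgradient of the model. The model has value $f(x_k)+z_i$ there, and only functions that attain this value receive positive weight.

Every aggregate is a minorant of $f$, so
$$f(y)\ge f(x_k)+\langle g_i,y-x_k\rangle-e_i\qquad\text{for all }y.\tag{4}$$
The $l$ heaviest cuts of $J_i$ carry at least a fraction $l/|J_i|$ of its weight. Hence
$$|J_{i+1}|\le\theta|J_i|+2.\tag{5}$$

### 3.2 Basic estimates

In this subsection $f$ is convex and $L$-Lipschitz. The first lemma collects standard facts [7, 9, 14].

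**Lemma 1.** *Within one iteration,*
$$w_i-w_{i+1}\ge\tfrac12\|g_{i+1}-g_i\|^2,\qquad w_i\le\frac{8L^2}{(1-\beta)^2\,i}\quad(i\ge1).\tag{6}$$
*Moreover, if $f(p)\le f(x_k)$, then*
$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2+\frac{2t_k}{\beta}\bigl(f(x_k)-f(x_{k+1})\bigr).\tag{7}$$

*Proof.* Write $t=t_k$. The pair $(g_i,e_i)$ is feasible in the next subproblem. Optimality therefore gives
$$\langle g_{i+1},g_i-g_{i+1}\rangle+(e_i-e_{i+1})/t\ge0,$$
which is the first inequality in (6), for every $i\ge0$.

If the descent test fails, the new cut has gradient $g^+$ and error $e^+$ with
$$\langle g^+,g_i\rangle+e^+/t=(f(x_k)-f(y_i))/t<\beta(\|g_i\|^2+e_i/t).$$
Giving weight $\tau\in[0,1]$ to this cut and $1-\tau$ to the aggregate, we get
$$w_{i+1}\le w_i-\tau(1-\beta)w_i+2\tau^2L^2.$$
The center cut shows that $w_i\le L^2/2$, so we may take $\tau=(1-\beta)w_i/(4L^2)$. Then $1/w_i$ increases by at least $(1-\beta)^2/(8L^2)$ at each step. This proves (6).

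Inequality (7) is trivial at a reduction. At a serious step, (4) gives $\langle g_i,p-x_k\rangle\le e_i$. Thus $\|x_{k+1}-p\|^2\le\|x_k-p\|^2+2t|z_i|$, and the descent test yields (7). ∎

The next lemma says when the radius can be reduced.

**Lemma 2.** *If iteration $k$ ends with a reduction at inner index $i$, then*
$$\|g_i\|<2Lt_k,\qquad e_i<\tfrac12L^2t_k^2.\tag{8}$$
*If (2) also holds, then*
$$t_k>\frac{\kappa}{4L}\qquad\text{or}\qquad\operatorname{dist}(x_k,X^*)\le\frac{L^2}{\kappa}\,t_k^2.\tag{9}$$

*Proof.* By (3), $\frac12\|g_i\|^2+e_i<Lt_k\|g_i\|$, which implies (8). Let $d=\operatorname{dist}(x_k,X^*)$ and suppose that $t_k\le\kappa/(4L)$. Then (2), (4) and (8) give
$$\kappa d\le\|g_i\|d+e_i\le\tfrac12\kappa d+\tfrac12L^2t_k^2.\qquad∎$$

## 4 Complexity analysis

Let $\Delta_k=f(x_k)-f^*$. We denote by $N(\delta)$ the number of gradient evaluations made before an iterate with $\Delta_k\le\delta$ is obtained.

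**Assumption 1.** The function $f$ is convex and $L$-Lipschitz, and it has a minimizer $x^*$ with $\|x_0-x^*\|\le R$.

### 4.1 The upper bound

In this subsection, positive constants $c,C$ depend only on $L,R,\varepsilon_0,\alpha,\beta,\mu$.

**Lemma 3.** *Under Assumption 1, the iterates stay in a fixed ball, and*
$$t_k\ge c\Delta_k,\qquad w_i\ge c\Delta_k^2\tag{10}$$
*for every iteration $k$ and each of its inner indices $i$.*

*Proof.* We have $\Delta_k\le\Delta_0\le LR$. Summing (7) gives
$$\|x_k-x^*\|\le D:=(R^2+2t_0LR/\beta)^{1/2}.$$
By (4), $\Delta_k\le D\|g_i\|+e_i$. Consequently
$$w_i\ge\min\{\Delta_k^2/(8D^2),\ \Delta_k/(2t_0)\}\ge c\Delta_k^2.$$

If no reduction precedes iteration $k$, then $t_k=t_0\ge t_0\Delta_k/(LR)$. Otherwise, let $j<k$ be the last iteration with a reduction. By (8),
$$\Delta_k\le\Delta_j\le(2LD+L^2t_0/2)\,t_j,$$
and $t_k=\mu^\alpha t_j$. ∎

**Theorem 1.** *Under Assumption 1, for every outcome of the sampling and every $\delta\in(0,1/2)$,*
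$$N(\delta)\le C\delta^{-2}(m+\delta^{-2}).$$

*Proof.* Consider the iterations with $\Delta_k>\delta$. By (6) and (10), each uses at most $m+C\delta^{-2}$ gradients. By (10), at most $C\ln(1/\delta)$ of them end with a reduction.

At a serious step, $|z_i|\ge t_kw_i$, so $\Delta_{k+1}\le\Delta_k-c\Delta_k^3$. Thus $\Delta_k^{-2}$ increases by at least $2c$. This can happen at most $C\delta^{-2}$ times while $\Delta_k>\delta$. ∎

### 4.2 A hard piecewise linear function

We construct a shallow valley with two parts. The first part drives $t_k$ down to order $\delta$. Crossing the second then takes about $\delta^{-2}$ serious steps, and a fixed fraction of them cost about $\delta^{-2}$ gradients each.

Put $s=5\delta$. We treat two cases together.

*Case I.* Here $\theta<1$, and $n$ is a fixed integer with
$$n>3+\frac{\max\{2,\ln(m+1)\}}{1-\theta}.\tag{11}$$
Set $K=n-1$ and $\pi_0=K^{-m}$.

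*Case II.* Here $\theta\in[0,1]$ is arbitrary. Set $K=\lceil s^{-2}\rceil$, $n=K+1$ and $\pi_0=1$.

In the rest of this section, $s$ is sufficiently small and constants do not depend on $s$. Define
$$\ell=10^{-4}\beta,\quad\bar t=\frac{10s}{\ell},\quad\rho=\frac{(1-\beta)\bar ts}{4},\quad\Lambda=\frac{3200}{\beta\ell\pi_0},\quad\eta=16K\Lambda s^3.$$

Identify $\mathbb R^n$ with the space of triples $x=(\xi,u,r)$, where $u,r\in\mathbb R$ and $\xi\in\mathbb R^K$ has coordinate sum zero. Let $h(\xi)=\max_j\xi_j$. Up to scaling, this is Goffin's test function. Since the coordinates sum to zero, $h(\xi)\ge\|\xi\|/K$. Set
$$\begin{aligned}
P(u,r)&=s(2r-\tfrac34)+\max\{s|u|,\ \ell(|u|-\rho)\},\\
Q(\xi,r)&=sr+\max\{\ell h(\xi),\ 2\ell h(\xi)-\eta\},\\
f&=\max\{P,Q,0\},\qquad x_0=(0,0,1).
\end{aligned}\tag{12}$$

The function $f$ has at most $2n+3$ pieces, and their gradients have norm at most $3\ell$. Its minimum value $0$ is attained at the origin, and $f(x_0)=5s/4$. Hence Assumption 1 holds with $L=R=1$.

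Write $u_k,r_k$ for the last two coordinates of $x_k$. Every piece has slope between $0$ and $2s$ in $r$, so
$$0\le r_k-r_{k+1}\le2st_k.\tag{13}$$

**Lemma 4.** *With probability tending to $1$ as $s\to0$, there is an index $k_1$ with $t_{k_1}\le\bar t$, $|u_{k_1}|\le\rho$ and $r_{k_1}\ge7/8$.*

*Proof.* Consider an iteration with $t=t_k>\bar t$ and $x_k=(0,u,r)$, where $|u|\le\rho$ and $r\ge7/8$. The center cut is a piece of $P$ with slope $\pm s$ in $u$. By symmetry, assume that this slope is $s$, so that $u\ge0$. Note that $ts\ge4\rho$.

We first compute the trial point using only the pieces of $P$ in $J_0$. It has the form $(0,u^+,r^+)$ with $r^+=r-2st$.

- If none of these pieces decreases in $u$, then $u^+=u-ts$.
- Otherwise, the maximum of the decreasing pieces meets the center cut at some $u^\circ\in[-\rho,0]$. Since $0\le(u-u^\circ)/t\le s$, we have $u^+=u^\circ$.

In both situations, the model value at this point is at least
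$$s(2r^+-\tfrac34)-ts^2\ge sr^++s(\tfrac18-3t_0s)>sr^+>0.$$
The pieces of $Q$ and the zero piece are smaller there. So this point is the trial point $y_0$ of the full model.

If a decreasing piece is present, then
$$f(y_0)-f(x_k)\le-4ts^2+s\rho,\qquad z_0\ge-4ts^2-2s\rho.$$
Since $3\rho\le4(1-\beta)ts$, the step is serious. The new iterate again has $\xi=0$ and $|u|\le\rho$.

If no decreasing piece is present, then $g_0=(0,s,2s)$, $e_0=0$ and $v_0=5s^2/2$. Moreover, $|u^+|-\rho\ge ts/2$, so
$$f(y_0)-f(x_k)\ge\tfrac12\ell ts-5ts^2\ge\tfrac14\ell ts>v_0.$$
The new cut is the piece of $P$ with slope $-\ell$ in $u$, and its error at $x_k$ is positive. Thus (3) holds and the radius is reduced. This situation occurs whenever all sample points have $u$-coordinate greater than $u$. That event has conditional probability $2^{-m}$.

By (13), $r_k\ge7/8$ for all $k\le1/(16t_0s)$. The argument applies inductively to these iterations as long as $t_k>\bar t$. Only $O(\ln(1/s))$ reductions are needed to reach $t_k\le\bar t$. Comparison with a binomial variable finishes the proof. ∎

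### 4.3 The lower bound

From now on, we work on the event of Lemma 4. Let $k_2$ be the first index with $r_{k_2}\le1/2$. It exists by Theorem 1, because $f\ge sr$. Put
$$T=\lfloor\ell/(100s^2)\rfloor,$$
and call the iterations $k_2,\dots,k_2+T-1$ *late*. The next lemma shows that $P$ plays no role in them.

**Lemma 5.** *In a late iteration, $\Delta_k>\delta$, $cs\le t_k\le\bar t$ and $f(0,u_k,r_k)=sr_k$. The center cut, the cuts at trial points, and all cuts with positive weight are pieces of $Q$.*

*Proof.* Since $2s\bar tT\le1/5$, inequality (13) gives $r_k\in[1/4,1/2]$. Hence $\Delta_k\ge s/4>\delta$, and $t_k\ge cs$ by (10).

Setting the coordinate $u$ to zero never increases $f$. Apply (7) at each iteration from $k_1$ on, with $p$ obtained from the current iterate in this way. Summing gives
$$u_k^2\le\rho^2+\frac{2\bar t}{\beta}\cdot\frac{5s}{4}\le\frac{36s^2}{\beta\ell}.$$
Thus $\ell|u_k|\le0.06s$, and
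$$\max\{P(u_k,r_k),0\}\le sr_k-s/8\le f(x_k)-s/8.$$
This proves the formula for $f(0,u_k,r_k)$ and shows that the center cut is a piece of $Q$.

Every trial point is within $3\ell\bar t$ of $x_k$. Over this distance, the difference of two pieces changes by at most $18\ell^2\bar t<s/8$. So the pieces of $P$ and the zero piece lie strictly below the center cut at every trial point. ∎

We call $sr+\ell\xi_j$ the *inner piece* and $sr+2\ell\xi_j-\eta$ the *outer piece* of index $j$. A convex combination of these pieces, with weights $\lambda_j$ and $\lambda_j'$ respectively, has gradient $(\zeta,0,s)$, where
$$\zeta_j=\ell\Bigl(\nu_j-\frac{\nu}{K}\Bigr),\qquad\nu_j=\lambda_j+2\lambda_j',\qquad\nu=\sum_j\nu_j\ge1.\tag{14}$$
If only $q$ indices occur in it, the Cauchy–Schwarz inequality gives
$$\|\zeta\|^2\ge\ell^2\Bigl(\frac1q-\frac1K\Bigr).\tag{15}$$

A serious step is *short* if $|z_i|<\Lambda s^3$. In Case I, an iteration is *narrow* if there is an index $j$ such that $\xi_j$ is the unique largest coordinate of $\xi$ at all its sample points. In Case II, every iteration is called narrow. Given the past, an iteration is narrow with probability at least $\pi_0$, because some index is the largest with probability at least $1/K$.

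**Lemma 6.** *A narrow late iteration that ends with a short serious step uses at least $cs^{-2}$ gradient evaluations.*

*Proof.* Let $I$ be the last inner index. Since the step is short and $t_k\ge cs$, there is a constant $C_1\ge2$ with
$$\|g_I\|\le C_1s,\qquad e_I<\Lambda s^3.\tag{16}$$
In Case II, (15) shows that the last aggregate involves at least $cs^{-2}$ indices. Each required a gradient evaluation in this iteration, and we are done.

In Case I, we show that the aggregate acquires weight on the outer pieces and can lose it only slowly. Expand each aggregate recursively as a convex combination of pieces. Let $b_i$ be the total weight of the outer pieces in the $i$-th aggregate.

*The final outer weight is small.* Write $x_k=(\xi,u_k,r_k)$. By (4), (16) and Lemma 5,
$$\frac{\ell\|\xi\|}{K}\le f(x_k)-f(0,u_k,r_k)\le C_1s\|\xi\|+\Lambda s^3.$$
For small $s$, it follows that $\ell\|\xi\|\le2K\Lambda s^3=\eta/8$. Hence all pieces of $Q$ have error at most $2\eta$ at $x_k$, and outer pieces have error at least $\eta/2$. By (16),
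$$b_I<\frac1{8K}.\tag{17}$$

*An earlier outer weight is large.* Let $i_0\le I$ be the first index with $\|g_{i_0}\|\le C_1s$. For $i<i_0$, the $\xi$-component of $g_i$ has norm greater than $s$. The $\xi$-component of $y_i$ therefore has norm at least
$$t_ks-\|\xi\|\ge cs^2-O(s^3)>K\eta/\ell.$$
So $\ell h>\eta$ at $y_i$, and the new cut is an outer piece.

Thus all inner pieces in aggregate $i_0$ come from $J_0$. By narrowness, they have at most two indices. For any other index $j$, formula (14) gives
$$2\lambda_j'\ge\frac1K-\frac{C_1s}{\ell}\ge\frac1{2K}.$$
We obtain
$$b_{i_0}\ge\frac1{4K},\qquad w_{i_0}\le\tfrac12C_1^2s^2+\frac{2\eta}{t_k}\le Cs^2.\tag{18}$$

*Every list $J_i$ misses an index.* By narrowness, at most $i+2$ indices occur among the pieces of $Q$ in $J_i$. If $i<\ln(m+1)/(1-\theta)$, this is less than $K$ by (11). For all other $i$, inequalities (5) and (11) give
$$|J_i|\le\theta^i(m+1)+\frac2{1-\theta}\le1+\frac2{1-\theta}<K.$$
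By (15), every convex combination of pieces of $Q$ in $J_i$ has a gradient of norm at least $\ell/K$.

*The outer weight decreases slowly.* For $i_0\le i<I$, write
$$g_{i+1}=(1-\tau_i)g_i+\tau_i\hat g_i,$$
where $\tau_i$ is the total weight of $J_{i+1}$ and $\hat g_i$ is the gradient of the normalized combination of its cuts. We have $\|\hat g_i\|\ge\ell/K$, while $\|g_i\|\le\sqrt{2w_{i_0}}\le\ell/(2K)$. By (6) and (18),
$$\sum_{i=i_0}^{I-1}\tau_i^2\le\frac{4K^2}{\ell^2}\sum_{i=i_0}^{I-1}\|g_{i+1}-g_i\|^2\le\frac{8K^2}{\ell^2}\,w_{i_0}\le Cs^2.$$
On the other hand, $b_{i+1}\ge(1-\tau_i)b_i$. Together with (17) and (18), this yields
$$\frac12\ge\prod_{i=i_0}^{I-1}(1-\tau_i)\ge1-\sum_{i=i_0}^{I-1}\tau_i.$$
The Cauchy–Schwarz inequality now gives $\frac14\le(I-i_0)Cs^2$. ∎

We can now show that the order in Theorem 1 is attained.

**Theorem 2.** *Fix the parameters of the B-GS method. There is $c>0$ such that, for every sufficiently small $\delta$, some piecewise linear function and starting point satisfy Assumption 1 with $L=R=1$ and give*
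$$N(\delta)\ge c\,\delta^{-4}$$
*with probability tending to $1$ as $\delta\to0$. The function has at most $2n+3$ pieces, and its dimension $n$ can be chosen as follows.*

*(a) If $\theta<1$, then $n$ can be any fixed integer satisfying (11), and $c$ may depend on $n$.*

*(b) For every $\theta\in[0,1]$, one can take $n=O(\delta^{-2})$, with $c$ independent of $m$.*

*Proof.* Use (12), in Case I for (a) and in Case II for (b). Condition on the history up to the start of iteration $k_2$, on the event of Lemma 4. The number of narrow late iterations stochastically dominates a binomial variable with parameters $T$ and $\pi_0$. It is therefore at least $\pi_0T/2$ with probability tending to $1$.

A serious step that is not short decreases $f$ by at least $\beta\Lambda s^3$. Since $T\ge\ell/(200s^2)$, the number of such steps is at most
$$\frac{5}{4\beta\Lambda s^2}\le\frac{\pi_0T}{8}.$$
Only $O(1)$ late iterations end with a reduction, because $cs\le t_k\le\bar t$.

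So Lemma 6 applies to at least $\pi_0T/4$ iterations, all with $\Delta_k>\delta$. Their total cost is at least $cs^{-4}$. In Case II, none of the constants in this count depends on $m$. ∎

*Remark 1.* For $\theta=0.9$ and $m\le2n$, condition (11) holds for every $n\ge50$. The constant obtained in part (a) is very small when $m$ is large. The theorem identifies the worst-case exponent and does not predict typical running times.

## 5 Finite convergence for piecewise linear functions

We say that a run *converges finitely* if $x_k\in X^*$ for some $k$. By (9), a small radius $\varepsilon$ is reduced only at distance $O(\varepsilon^{2\alpha})$ from $X^*$. For $\alpha>1/2$, the next sampling ball therefore reaches $X^*$.

### 5.1 The case $\alpha>1/2$

**Theorem 3.** *Let $f$ be piecewise linear, convex and bounded below on $\mathbb R^n$. If $\alpha>1/2$ and $m\ge n$, then the B-GS method converges finitely with probability 1, from every starting point.*

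*Proof.* Call $p$ a *vertex* if $\partial f(p)$ has nonempty interior. A vertex is determined by its active pieces, so there are finitely many. Choose $d_0>0$ such that any piece active within distance $d_0$ of a vertex is active at that vertex. Call iteration $k$ *favorable* if
$$0<\operatorname{dist}(x_k,X^*)\le\min\{\varepsilon_k/2,\ \kappa t_k,\ d_0\}.$$

We first show that a favorable iteration reaches $X^*$ with conditional probability bounded away from zero. Let $p$ be the projection of $x_k$ onto $X^*$, and let $g=(x_k-p)/t_k$. For any $y$, with projection $p'$ onto $X^*$,
$$\langle g,y-p\rangle\le\langle g,y-p'\rangle\le\kappa\|y-p'\|\le f(y)-f^*.$$
Thus $g\in\partial f(p)$, as in [5].

If $p$ is not a vertex, Carathéodory's theorem expresses $g$ as a convex combination of the gradients of at most $n$ pieces active at $p$. If $p$ is a vertex, the center cut is active at $p$. In that case, extend the segment from its gradient through $g$ to the boundary of $\partial f(p)$, and apply Carathéodory's theorem in a facet. Then $g$ is a convex combination of the gradients of the center cut and at most $n$ other pieces active at $p$.

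Suppose that the sample yields these at most $n$ pieces. Then the model equals $f^*$ at $p$ and has the subgradient $g$ there. Hence $y_0=p$ and $z_0=f^*-f(x_k)$. The descent test holds, and $x_{k+1}=p$.

To bound the probability of this event, fix a ball $B(o,a)$ inside each cell, with a common radius $a$. By Lemma 3, the possible points $p$ form a bounded set. Choose $A\ge\varepsilon_0$ such that always $\|o-p\|+a\le A$, and put $\lambda=\varepsilon_k/(2A)$. By convexity, a cell containing $p$ contains the ball
$$B(p+\lambda(o-p),\lambda a)\subset B(p,\varepsilon_k/2)\subset B(x_k,\varepsilon_k).$$
A sample point falls in its interior with probability at least $(a/(2A))^n$. Since $m\ge n$, the iteration succeeds with probability at least $(a/(2A))^{n^2}$.

It follows that, almost surely, only finitely many favorable iterations fail. It remains to show that a run which never reaches $X^*$ has infinitely many favorable iterations. In such a run, every iteration ends by (6) and (10). Also, $\operatorname{dist}(x_k,X^*)\to0$ by Theorem 1 and (2).

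*Case a.* There are finitely many reductions. Then $\varepsilon_k$ is eventually constant, and all sufficiently late iterations are favorable.

*Case b.* There are infinitely many reductions. Then $\varepsilon_k\to0$. After every sufficiently late reduction, (9) gives
$$\operatorname{dist}(x_{k+1},X^*)\le(L^2/\kappa)\,\varepsilon_k^{2\alpha}.\tag{19}$$
The right side is $o(t_{k+1})$. It is also $o(\varepsilon_{k+1})$, because $2\alpha>1$. So iteration $k+1$ is favorable for every sufficiently late reduction $k$. ∎

### 5.2 The case $\alpha\le1/2$

We construct a function on which the iterates spiral toward the minimizer while each sampling ball stays inside one cell.

For small $q\ge0$, choose unit vectors $p_1,p_2,p_3\in\mathbb R^3$ with pairwise inner products $q$. Let them depend continuously on $q$ and form the standard basis at $q=0$. Let $p_1^*,p_2^*,p_3^*$ be the dual basis. With indices modulo 3, define
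$$a_j=2p_j^*+p_{j-1}^*,\qquad b_j=-15p_{j-1}^*,$$
$$F(x)=\max_j\max\{\langle a_j,x\rangle,\ -7\langle a_j,x\rangle,\ \langle b_j,x\rangle\}.$$
The vectors $a_j$ form a basis, so the origin is the only minimizer of $F$. The isometry that permutes the $p_j$ cyclically preserves $F$. We identify linear pieces with their gradients.

Let $\hat y=p_1-2a_1/\|a_1\|^2$ be the projection of $p_1$ onto $a_1^\perp$. At $q=0$, we have
$$a_1=(2,0,1),\quad a_2=(1,2,0),\quad a_3=(0,1,2),\quad b_1=(0,0,-15),\quad\hat y=(\tfrac15,0,-\tfrac25).$$
Direct evaluation gives the following table.

| Point | Unique active piece | Value of $F$ | Next largest value |
|---|---|---|---|
| $p_1$ | $a_1$ | $2$ | $1$ |
| $-a_1$ | $-7a_1$ | $35$ | $30$ |
| $\hat y$ | $b_1$ | $6$ | $28/5$ |

The vectors $a_1,b_1$ span $p_2^\perp$, so
$$p_1-qp_2=A_1a_1+A_2b_1.\tag{20}$$
At $q=0$, the coefficients are $A_1=1/2$ and $A_2=1/30$.

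By continuity, we can fix $q\in(0,1-\beta)$ so small that the unique active pieces in the table are unchanged and
$$F(\hat y)>5,\qquad A_1>2/\|a_1\|^2,\qquad A_2>0.\tag{21}$$
The identities $F(p_1)=2$ and $\langle b_1,p_1\rangle=0$ remain exact.

**Lemma 7.** *There are $c_0,\omega_0>0$, depending only on $F$, with the following property. Let $f=MF$ and $x_k=rp_j$, where $M,r>0$. Suppose that*
$$\varepsilon_k\le c_0r,\qquad\omega:=\frac{r}{Mt_k}\le\omega_0.\tag{22}$$
*Then iteration $k$ ends either with a reduction or with a serious step to $qrp_{j+1}$. In the latter case, $t_k^2<r/(2M)$.*

*Proof.* Assume that $j=1$, and write $t=t_k$. For small $c_0$, the sampling ball lies in the interior of the cell of $Ma_1$. All cuts in $J_0$ then equal $Ma_1$, and
$$y_0=tM(\omega p_1-a_1).$$
For small $\omega_0$, the cut at $y_0$ is $-7Ma_1$, and $f(y_0)>f(x_k)=2Mr$. So the step is not serious.

Suppose that the radius is not reduced. The next model is the maximum of the pieces $Ma_1$ and $-7Ma_1$. Put $\lambda=2\omega/\|a_1\|^2$, which is less than $1$ for small $\omega_0$. Since $(x_k-r\hat y)/t=\lambda Ma_1$, we have
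$$y_1=r\hat y,\qquad g_1=\lambda Ma_1,\qquad\|g_1\|\le r/t,\qquad e_1\le|z_1|=2Mr.$$
By (21), $f(y_1)-f(x_k)>3Mr$, so this step is not serious either. The new cut is $Mb_1$, and its error is $2Mr>\gamma e_1$. By (3), the iteration can continue only if
$$3Mr<v_1\le\frac{r^2}{2t^2}+2Mr.$$
This implies $t^2<r/(2M)$.

If the iteration continues, the next model contains the aggregate $\lambda Ma_1$, the center cut $Ma_1$ and the new cut $Mb_1$. The only other piece it can contain is $-7Ma_1$. All of these vanish at $qrp_2$. By (20),
$$\frac{x_k-qrp_2}{t}=(1-\omega A_2)\,\frac{\omega A_1}{1-\omega A_2}\,Ma_1+\omega A_2\,Mb_1.$$
For small $\omega_0$, (21) shows that $\omega A_1/(1-\omega A_2)\in[\lambda,1]$. The right side is therefore a subgradient of the model at $qrp_2$. Hence $y_2=qrp_2$ and $z_2=-f(x_k)$. Since $f(y_2)=qf(x_k)$ and $q<1-\beta$, the step is serious. ∎

**Theorem 4.** *Let $\alpha\le1/2$, and fix $\varepsilon_0,\beta,\gamma,\mu$. There are a piecewise linear convex function on $\mathbb R^3$, with at most nine pieces and a unique minimizer, and a starting point from which the B-GS method never reaches the minimizer. This holds for every $m$, every $\theta\in[0,1]$ and every outcome of the sampling.*

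*Proof.* Take $r_0=\varepsilon_0/c_0$, $x_0=r_0p_1$ and $f=MF$, where $M\ge\max\{r_0,1/(2c_0q)\}$ is sufficiently large. We show by induction that $x_k=r_kp_{j_k}$, with $r_k$ positive and nonincreasing, and that (22) holds.

The Lipschitz constant of $f$ and its constant in (2) are both proportional to $M$. By (9), a reduction at an iteration $j<k$ therefore requires
$$t_j\ge c\min\{1,\sqrt{r_j/M}\}\ge c\sqrt{r_k/M},$$
where $c$ is independent of $M$. Either $t_k=t_0$, or $t_k=\mu^\alpha t_j$ for the last such $j$. After decreasing $c$, we get $t_k\ge c\sqrt{r_k/M}$ in both cases. Hence
$$\frac{r_k}{Mt_k}\le\frac1c\sqrt{\frac{r_0}{M}}\le\omega_0$$
for a choice of $M$ that does not depend on $k$.

The inequality $\varepsilon_k\le c_0r_k$ holds at $k=0$ and is preserved by reductions. At a serious step, Lemma 7 gives $r_{k+1}=qr_k$ and $t_k^2<r_k/(2M)<1$. Since $1/\alpha\ge2$,
$$\varepsilon_{k+1}=t_k^{1/\alpha}\le t_k^2<\frac{r_k}{2M}\le c_0r_{k+1}.$$
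This completes the induction, and $x_k\ne0$ for every $k$. ∎

Adding variables on which $f$ does not depend extends the example to every $n\ge3$. Together with Theorem 3, this gives the threshold.

**Corollary 1.** *Let $m\ge n\ge3$. The B-GS method converges finitely with probability 1, for every piecewise linear convex function bounded below and every starting point, if and only if $\alpha>1/2$.*

*Remark 2.* In Theorem 4, $f$ is differentiable at all iterates, sample points and trial points. The result therefore also holds with the differentiability checks of [14]. The function violates the Haar condition, so there is no conflict with [14, Remark 1].

*Remark 3.* At $\alpha=1/2$, the outcome depends on the scale of $f$. By (19), the proof of Theorem 3 still works if $L^2/\kappa\le\mu/2$. For $m\ge3$ and the starting point above, the function $MF$ is thus minimized exactly with probability 1 when $M$ is small, and never when $M$ is large.

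*Remark 4.* Both effects of the shrinking radius come from the square in $v_i$. Suppose that $v_i$ is replaced by $\|g_i\|+e_i$ in (3), in the spirit of the original test in [17]. A reduction then forces $t_k>1/L$, so $t_k$ is bounded away from zero. The proof of Theorem 1 gives $N(\delta)\le C\delta^{-1}(m+\delta^{-2})$. Theorem 3 holds for every $\alpha>0$, because Case b cannot occur.

## 6 Conclusion

We determined how far the B-GS method can reduce its sampling radius. The proximal parameter can fall to the order of the optimality gap, and the worst-case cost is then $\Theta(\delta^{-4})$ gradient evaluations. On piecewise linear functions, the radius can fall to the order of $\operatorname{dist}(x_k,X^*)^{1/(2\alpha)}$, which makes $\alpha=1/2$ the threshold for finite convergence. Removing the square from the reduction test restores the bound $O(\delta^{-3})$ and, for $m\ge n$, finite convergence for every $\alpha$.

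We have not determined the smallest sample size in Theorem 3. The lower bound in fixed dimension is proved only for $\theta<1$.
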